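# Onset of Oscillations in the Weakly Non-Gradient Nonlinear May–Wigner Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Fyodorov–Khoruzhenko system of $N\gg1$ randomly coupled degrees of freedom, with smooth interactions, in its complex phase. The solenoidal part of the interaction is given an exponentially small weight $1-\tau=e^{-sN}$, and periodic orbits are counted at a subexponential spatial resolution. We prove that their mean number grows at the rate $\Sigma_{tot}-\frac52s$, where $\Sigma_{tot}$ is the rate for equilibria. For stable limit cycles the rate is $\Sigma_{st}-\frac52s$, where $\Sigma_{st}$ is the rate for minima of the gradient system. If $s>\frac25\Sigma_{tot}$, then with high probability every trajectory converges. For weak relaxation we prove nearly matching lower bounds for typical systems. These locate the thresholds for periodic orbits and for stable limit cycles at $\frac25\Sigma_{tot}$ and $\frac25\Sigma_{st}$, up to an error that vanishes with the relaxation rate.

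---

How much non-reciprocity does a large complex system need in order to oscillate? With none, the system descends an energy landscape and comes to rest. A generic gradient flow keeps this property under small perturbations. How small they must be depends on the landscape, and high-dimensional random landscapes contain many nearly degenerate critical points.

A natural setting for the question is the nonlinear version of May's model [1] introduced by Fyodorov and Khoruzhenko [2]. Its interaction field has a gradient part of weight $\tau$ and a solenoidal part of weight $1-\tau$. They found a transition to an exponentially large mean number of equilibria. They also identified a weakly non-gradient regime, $1-\tau\sim1/N$, through which this mean approaches its gradient value. That scale is inherited from almost-Hermitian random matrices [3], and equilibria alone cannot tell us whether the dynamics becomes relaxational below it.

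Subsequent work has refined the count of equilibria. Ben Arous, Fyodorov and Khoruzhenko resolved it by instability index [4]. Subag [5] and Kivimae [6] proved concentration in related spherical models. Lacroix-A-Chez-Toine, Le Doussal and Ros recently computed the typical count by the replica method [7]. Less is known about cycles. They have been counted for random planar vector fields [8, 9] and for binary networks in discrete time [10]. We know of no earlier determination of the onset of periodic motion in the model of [2].

In this paper we show that oscillations can survive exponentially far below the scale $1/N$, and we determine how far. On the exponential scale, there are on average $(1-\tau)^{5/2}$ cycles per equilibrium. The lower bound is an explicit construction near umbilic critical points. The matching upper bound applies to non-convergent motion of every kind.

## Model

Following [2], consider

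$$\frac{dx_i}{dt}=-\mu x_i-\frac{\partial V}{\partial x_i}+\frac1{\sqrt N}\sum_{j=1}^N\frac{\partial A_{ij}}{\partial x_j},\qquad i=1,\dots,N. \tag{1}$$

Here $A_{ij}=-A_{ji}$, and $V$ and $A_{ij}$, $i<j$, are independent centred Gaussian fields with

$$\langle V(x)V(y)\rangle=v^2\Gamma_V(|x-y|^2),\qquad \langle A_{ij}(x)A_{ij}(y)\rangle=a^2\Gamma_A(|x-y|^2).$$

The functions $\Gamma_{V,A}(r)=\int_{(0,\infty)}e^{-\kappa r}\gamma_{V,A}(d\kappa)$ are independent of $N$ and normalised by $\Gamma''_{V,A}(0)=1$. We assume throughout that the finite measures $\gamma_{V,A}$ have moments of all orders, so that the fields are smooth.

The control parameters are $\tau=v^2/(v^2+a^2)$ and $m=\mu/\sqrt{4N(v^2+a^2)}$. For $0<m<1$, the growth rates of the mean number of equilibria [2] and of the mean number of minima at $\tau=1$ [11] are

$$\Sigma_{tot}=\tfrac12(m^2-1)-\ln m,\qquad \Sigma_{st}=\Sigma_{tot}-(1-m)^2>0 .$$

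We fix $0<m<1$ and $s>0$, and let $N\to\infty$ with

$$1-\tau=e^{-sN}. \tag{2}$$

A single horseshoe contains infinitely many periodic orbits, so we count orbits at a finite resolution, $d_N=N^{-\ln N}$. Let $\mathcal N_{cyc}$ be the largest number of non-constant periodic orbits at mutual distances at least $d_N$. Define $\mathcal N^{st}_{cyc}$ in the same way using only stable limit cycles, that is, orbits whose non-trivial Floquet multipliers lie inside the unit circle. Define $\mathcal N_{lim}$ using all forward limit sets that consist of more than one point. Then

$$\mathcal N^{st}_{cyc}\le\mathcal N_{cyc}\le\mathcal N_{lim}.$$

Almost surely all forward trajectories are bounded, so $\mathcal N_{lim}=0$ means that each converges to an equilibrium.

## Results

Our first result holds throughout the complex phase and does not depend on the covariance functions.

**Theorem 1.** *For every $0<m<1$ and $s>0$, under the scaling (2),*

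$$\lim_{N\to\infty}\frac{\ln\langle\mathcal N_{cyc}\rangle}N=\lim_{N\to\infty}\frac{\ln\langle\mathcal N_{lim}\rangle}N=\Sigma_{tot}-\frac52s,\qquad \lim_{N\to\infty}\frac{\ln\langle\mathcal N^{st}_{cyc}\rangle}N=\Sigma_{st}-\frac52s. \tag{3}$$

*Moreover, there is $c>0$ such that, with probability tending to one, all limit sets have diameter at most $e^{-cN}$.*

By Markov's inequality, a typical system has no stable limit cycle if $s>\frac25\Sigma_{st}$, and all its trajectories converge if $s>\frac25\Sigma_{tot}$. A large mean could be due to rare realisations. The second result shows that for weak relaxation these two conditions can hardly be improved.

**Theorem 2.** *For every $\delta>0$ there is $m_0=m_0(\delta,\Gamma_V)>0$ with the following property. If $m<m_0$ and $0<s<\frac25(\Sigma_{tot}-\delta)$, then with probability tending to one*

$$\left|\frac1N\ln\mathcal N_{cyc}-\Big(\Sigma_{tot}-\frac52s\Big)\right|\le\delta .$$

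*The same holds with $\mathcal N^{st}_{cyc}$ and $\Sigma_{st}$ in place of $\mathcal N_{cyc}$ and $\Sigma_{tot}$.*

The exponent $5/2$ has a simple origin. Put $\epsilon=a/v$, so that $\epsilon^2\simeq1-\tau$. A rotation of strength $\epsilon$ competes with the landscape at an equilibrium where two Hessian eigenvalues are of order $\epsilon$. This imposes three conditions on a real symmetric matrix, at a cost $\epsilon^3$. The determinant in the Kac–Rice formula supplies a further factor $\epsilon^2$.

Near such an equilibrium the motion reduces to a planar cubic potential with a uniform rotation added. Systems of this form can oscillate. Consider the following member of Qin's family of quadratic fields with an invariant ellipse [12]:

$$Q_0(y)=(1-y_1^2-2y_2^2)\,(5,2)+(5+y_1-4y_2)\,(-2y_2,\,y_1). \tag{4}$$

Its curl is the constant $15$, and its quadratic part is $-\nabla W$ with

$$W=\tfrac53y_1^3+y_1^2y_2+2y_1y_2^2+\tfrac43y_2^3,\qquad \partial_1W\ge|y|^2 .$$

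The function $h=y_1^2+2y_2^2-1$ obeys $\dot h=-(10y_1+8y_2)h$. On the ellipse $h=0$, a suitably shifted angle $\psi$ obeys $\dot\psi=\sqrt2(5+3\cos\psi)>0$. The logarithm of the multiplier of this periodic orbit is

$$-\oint(10y_1+8y_2)\,dt=\int_0^{2\pi}\frac{\sqrt2\cos\psi}{5+3\cos\psi}\,d\psi=-\frac{\pi\sqrt2}6<0 .$$

The ellipse is therefore a stable limit cycle and persists under $C^1$-small perturbations. Our lower bounds count small copies of it.

The upper bound must also deal with limit sets much larger than $\epsilon$. We show that such a set forces an almost level valley in the landscape. Because the trajectory has to come back, it also forces an almost double critical point in the cross-sections of the valley. Together these conditions cost a factor $\epsilon^5$ at every scale.

## Discussion

For small $m$, and apart from narrow windows around the two thresholds, a typical system passes through three regimes as $s$ decreases. At first all trajectories converge. Below $\frac25\Sigma_{tot}$ there are exponentially many periodic orbits, but no stable limit cycle. Below $\frac25\Sigma_{st}$ stable limit cycles are exponentially numerous too. All of this happens while $N(1-\tau)$ is exponentially small.

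These oscillations have exponentially small amplitude. Our results describe the phase portrait and make no claim about the chance of reaching a cycle from a random initial condition.

At fixed $m$ we have not found the exact threshold for typical systems. The replica calculation of [7] predicts a typical complexity strictly below $\Sigma_{tot}$, so we do not expect that $\delta$ in Theorem 2 can be set to zero. We conjecture that the threshold equals two fifths of the typical complexity for every $m<1$.

## Materials and Methods

**Conventions.** After a change of time unit, (1) becomes

$$\dot x=F(x)=-\nabla L(x)+\epsilon w(x),\qquad L=\tfrac m2|x|^2+U,$$

where $U=V/(2v\sqrt N)$ and $w_i=(2aN)^{-1}\sum_j\partial_jA_{ij}$. Strictly, $m$ should read $m/\sqrt\tau$ here. This exponentially small change affects none of the estimates.

We write $X\lesssim Y$ if $X\le e^{o(N)}Y$ with a deterministic, uniform $o(N)$, and $X\approx Y$ if the reverse also holds. Only a bounded number of such factors are ever multiplied. Norms of derivatives are multilinear operator norms. We use the Kac–Rice formula with weights [13, Ch. 6].

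**Gaussian estimates.** The components of $\nabla U(x)$ are independent with variance $\beta^2/N$, where $\beta^2=|\Gamma_V'(0)|/2$. The Hessian $S=\nabla^2L(x)$ is independent of them. It is the sum of a GOE matrix with limiting spectrum $[-2,2]$ and an independent scalar with law $N(m,1/N)$ [2]. Let $\lambda_j$ be its eigenvalues and $\lambda$ their average. The logarithmic potential $\Phi$ of the semicircle law satisfies $\Phi(\lambda)\le\lambda^2/4-1/2$, with equality for $|\lambda|\le2$.

*Non-degeneracy.* The derivatives of $U$ up to any fixed order at one point have covariance matrix at least $N^{-C}I$. At two points whose distance lies between $d_N$ and a constant, the smallest eigenvalue of the joint covariance is $\gtrsim1$.

To see this, restrict $\gamma_V$ to a compact subset of $(0,\infty)$ of positive mass, which only lowers variances. In the reproducing kernel space of $e^{-\kappa|x-y|^2}$, the functions $y^\alpha e^{-\kappa|y|^2}$ are orthogonal with squared norms $\alpha!/(2\kappa)^{|\alpha|}$. Hermite interpolation thus realises any unit vector of prescribed derivatives by a function of norm at most $N^C$, or $(N/d_N)^C$ for two points. The claim follows from the Cauchy–Schwarz inequality.

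*A good event.* Fix an integer $k\ge5$, to be chosen below. Let $R_*$ be the least radius outside which $x\cdot F(x)<0$. Let $\mathcal G$ be the event that $R_*\le N/2$ and that the following hold for all $|x|\le N$:

- The derivatives of $L$ of orders $2,\dots,k+2$, and of $w$ of orders $0,\dots,k+2$, have norm at most $N^{1/10}$.
- We have $\min_j\lambda_j\le\lambda-2+o(1)$, and

$$\#\{j:|\lambda_j|\le N^{-1/4}\}\le N^{4/5},\qquad \prod_j\max(|\lambda_j|,N^{-1/4})\approx e^{N\Phi(\lambda)}. \tag{5}$$

Then $\mathbb P(\mathcal G^c)\le e^{-N^{1.05}}$ for large $N$. Indeed, directional derivatives have variance $O(1/N)$. The Dudley and Borell inequalities give the derivative bounds, and also $\mathbb P(R_*>t)\le e^{-cNt^2}$ for $t\ge N/2$. A linear spectral statistic whose test function has Lipschitz constant $O(N^{1/4})$ deviates from its GOE mean by $N^{0.79}$ with probability at most $e^{-cN^{1.08}}$ [14]. The means follow from the semicircle law and the boundedness of the mean eigenvalue density. A union bound over an $N^{-3}$-net finishes the argument.

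Always $\mathcal N_{lim}\le(3+3R_*/d_N)^N$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ to the means in (3) is smaller than any exponential.

**Kac–Rice formula for invariant planes.** Given a plane $E$ with orthonormal frame $\mathbf e=(e_1,e_2)$, split $S$ into the block $S_E$ on $E$, the block $S'$ on $E^\perp$, and the off-diagonal block $B$. Let $\lambda'$ be the average eigenvalue of $S'$.

Invariant planes are the zeros of $E\mapsto B$ on the Grassmannian $\mathrm{Gr}$. At a zero the Jacobian is $\Delta=\prod_{i\le2<j}|\lambda_i-\lambda_j|$, where $\lambda_1,\lambda_2$ belong to $S_E$. Since $\mathrm{vol}(\mathrm{Gr})\approx(2\pi e/N)^N$ and $B$ has density $(N/2\pi)^{N-2}$ at zero, every weight $\Psi\ge0$ satisfies

$$\Big\langle\sum_{E\text{ invariant}}\ \operatorname*{avg}_{\mathbf e\subset E}\Psi\Big\rangle\approx e^N\operatorname*{avg}_{\mathbf e}\,\langle\Delta\Psi\mid B=0\rangle. \tag{6}$$

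This is a two-dimensional counterpart of the partial triangularisation used in [2].

The variables $F(x)$, $B$ and $(S_E,S')$ are independent. For exponentially small $S_E$ and $|\lambda'|\le N^{1/10}$, the density of $(S_E,\lambda')$ is

$$\approx\exp\big(-\tfrac N2[\lambda'^2+(\lambda'-m)^2]\big). \tag{7}$$

Both bounds will involve the function

$$\Sigma(\lambda)=1-\ln m-\tfrac12\lambda^2-\tfrac12(\lambda-m)^2+3\Phi(\lambda)\ \le\ \Sigma_{tot}-\tfrac14(\lambda-2m)^2. \tag{8}$$

Equality holds for $|\lambda|\le2$. In particular $\Sigma(2m)=\Sigma_{tot}$ and $\Sigma(2)=\Sigma_{st}$.

**Upper bounds.** Call a polynomial $P$ of degree at most $k+1$ *tame* if its derivatives of order at least two at the origin are $\lesssim1$, and all but $O(N^{4/5})$ eigenvalues of its Hessian there have modulus $\gtrsim1$.

Let $\ell$ be exponentially small and $\ell^{k+1}\lesssim\vartheta\lesssim\ell$. We say that $P$ has an *$(\ell,\vartheta)$-valley along $e_1$* if there are a level $p$ and an interval of length $\gtrsim\ell$ such that, for each $\xi$ in the interval, the hyperplane $y_1=\xi$ contains a point with

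$$|y|\lesssim\ell,\qquad|\nabla P|\lesssim\vartheta,\qquad|P-p|\lesssim\vartheta\ell .$$

The next two propositions are deterministic. They are proved in the Supporting Information.

**Proposition A.** *Let $J\subset\{1,\dots,k\}$, and fix all coefficients of $P$ except the coefficients $c_j$ of $y_1^j$, $j\in J$. The values of $(c_j)$ for which $P$ is tame and has an $(\ell,\vartheta)$-valley along $e_1$ form a set of volume $\lesssim\prod_{j\in J}\vartheta\ell^{1-j}$.*

For a base point $x_0$, put $S=S(x_0)$ and let $P$ be the Taylor polynomial of degree $k+1$ of $L(x_0+y)-\epsilon w(x_0)\cdot y$. It is tame on $\mathcal G$, and $\nabla P(0)=-F(x_0)$. Given a scale $\ell$ and a frame $\mathbf e$, put

$$\rho=\frac{\ell^2}{N^2},\quad D=\prod_j\max(|\lambda_j|,\ell),\quad \nu=\max(\ell,\|S'^{-1}\|^{-1}),\quad \eta=\Big(\frac\epsilon\ell\Big)^{2/3}+\frac\ell\nu .$$

With $P_3$ the truncation of $P$ to degree three, define

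$$g(\xi,\zeta)=\ell^{-2}(\partial_2P_3)(\ell\xi e_1+\ell\zeta e_2)=g_0(\xi)+g_1(\xi)\zeta+g_2\zeta^2 .$$

This quadratic polynomial has six coefficients. Write $\mathrm{vol}_n(\rho)$ for the volume of an $n$-dimensional ball of radius $\rho$.

**Proposition B.** *Assume that $\mathcal G$ holds and that there are finitely many equilibria. Every limit set $\Omega$ with more than one point has a scale $\ell$, taken from a deterministic list of $O(N)$ exponentially small numbers, and a set $\mathcal B$ of base points within distance $d_N/3$ of $\Omega$, such that*

$$|F|\le\rho\ \text{ on }\mathcal B,\qquad\int_{\mathcal B}D\,dx_0\gtrsim\mathrm{vol}_N(\rho). \tag{9}$$

*At every $x_0\in\mathcal B$ the following hold.*

*(i) If $\operatorname{diam}\Omega>\epsilon^{1/k}$, then $\ell=\epsilon^{1/k}$ and $P$ has an $(\ell,\epsilon)$-valley along a coordinate axis.*

*(ii) If $\operatorname{diam}\Omega\le\epsilon$, then $\ell\approx\epsilon$ and $S$ has an invariant plane with $\|S_E\|\lesssim\ell$.*

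*(iii) Otherwise $S$ again has an invariant plane with $\|S_E\|\lesssim\ell$. For at least half of its frames, $P$ has an $(\ell,\epsilon\ell)$-valley along $e_1$ and, coefficient by coefficient,*

$$|g_0|,\ |g_1|\lesssim|g_2|+\sqrt\eta,\qquad|g_1^2-4g_2g_0|\lesssim\eta. \tag{10}$$

*In cases (ii) and (iii), if $\Omega$ is a stable limit cycle then $\lambda'\ge2-o(1)$.*

The number of equilibria is almost surely finite because its mean is finite. Limit sets at distance at least $d_N$ have disjoint sets $\mathcal B$. By (9), the number of them with a given case and scale is $\lesssim\mathrm{vol}_N(\rho)^{-1}\int D\,dx_0$, where the integral runs over base points with the listed properties. We average this bound. Homogeneity gives $\int p_{F(x_0)}(z)\,dx_0=m^{-N}$ for every $z$, where $p_{F(x_0)}$ is the density of $F(x_0)$.

*Case (i).* Here $D\lesssim e^{N\Phi(\lambda)}$. Condition on $w$ and on all Taylor coefficients except $c_3,\dots,c_k$. By non-degeneracy and Proposition A, a valley has probability

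$$\lesssim\prod_{j=3}^k\epsilon^{1-(j-1)/k}\le\epsilon^{(k-3)/2}.$$

The mean count is thus $\lesssim\epsilon^{(k-3)/2}m^{-N}\langle e^{N\Phi(\lambda)}\rangle\lesssim\epsilon^{(k-3)/2}e^{N\Sigma_{tot}}$. Choose $k$ so that this is at most $\epsilon^5e^{-N}$. Case (i) is then negligible, and the last assertion of Theorem 1 follows.

*Cases (ii) and (iii).* Apply (6). Separating the two eigenvalues on $E$ and the one of least modulus on $E^\perp$, we obtain from (5)

$$D\Delta\lesssim\ell^2\nu^3e^{3N\Phi(\lambda')}.$$

Fix $w$ and all Taylor coefficients except $c_1,\dots,c_5$ and the six that enter $g$. In particular $S'$, $\nu$ and $\eta$ are fixed. Five of the eleven free coefficients are the entries of $S_E$ and of $F_E$, the component of $F(x_0)$ in $E$. These five are exponentially small.

By non-degeneracy, the other six have conditional density at most $N^C$. After they are integrated out, the density of the remaining coefficients has an $N^C$-Lipschitz logarithm on the relevant region. It may therefore be evaluated at $F_E=0$, $S_E=0$, at the cost of a factor two. We are left with the Lebesgue volume of the allowed set in eleven dimensions.

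In case (iii), the coefficients of $g$ permitted by (10) fill a volume

$$\lesssim\eta^3+\int_{\sqrt\eta<|g_2|\lesssim1}|g_2|^2\Big(\frac\eta{|g_2|}\Big)^3dg_2\lesssim\eta^3 .$$

Returning to Taylor coefficients multiplies this by a constant times $\ell^4$. Proposition A, with $J=\{1,2,3\}$ or $J=\{1,\dots,5\}$, bounds the volume in $c_1,\dots,c_5$ by $\lesssim\epsilon^3\min(1,\epsilon^2/\ell^5)$. Including the weight $\ell^2\nu^3$, and using $\nu\lesssim1$, we get

$$\ell^6\nu^3\Big(\frac{\epsilon^2}{\ell^2}+\frac{\ell^3}{\nu^3}\Big)\,\epsilon^3\min\Big(1,\frac{\epsilon^2}{\ell^5}\Big)\lesssim\ell^4\epsilon^5 .$$

In case (ii) the volume is $\lesssim\ell^7$, which gives the same bound because $\ell\approx\epsilon$.

Integration over $x_0$ and the other components of $F(x_0)$ yields $m^{-N}\mathrm{vol}_{N-2}(\rho)\approx m^{-N}\ell^{-4}\mathrm{vol}_N(\rho)$. With (6) and (7), each scale thus contributes

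$$\lesssim\epsilon^5\int e^{N\Sigma(\lambda')}\,d\lambda' .$$

For stable cycles the integral is restricted to $\lambda'\ge2-o(1)$. Now (8) proves the upper bounds in (3), and Markov's inequality gives those in Theorem 2.

**Construction of cycles.** As in the barrier method used for planar fields in [8], we prescribe a robust local picture. The cycle of (4) surrounds an equilibrium. By Sard's theorem, adding a small constant vector makes this equilibrium non-degenerate. Moving it to the origin gives a field

$$Q(y)=A_0y-\nabla W(y),\qquad\det A_0\ne0,\qquad(A_0)_{21}-(A_0)_{12}=15,$$

with a stable limit cycle.

Fix a small $\delta_0\le1/2$. Take $\lambda_0=2m$ when counting all cycles, and $\lambda_0=2+\delta_0$ when counting stable ones. Put $R=\beta/m$ and

$$\mathcal X=\{R\le|x|\le R(1+1/N)\}\times\mathrm{Gr}.$$

Condition on $w$. For each $(x,E)\in\mathcal X$, choose a frame measurably so that $\omega=e_2\cdot Dw\,e_1-e_1\cdot Dw\,e_2\ge0$, and put $\epsilon_1=\epsilon\omega/15$. Call $(x,E)$ *admissible* if $1/N\le\omega\le1$, if $|x\cdot e_i|\le RN^{-1/4}$, and if the derivatives of $w$ up to order four are at most $N$ within unit distance of $x$. Since $\omega$ is the modulus of a Gaussian variable with variance asymptotic to $2/N$, the admissible fraction of $\mathcal X$ tends to one in probability.

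An admissible pair is a *site* if $F(x)=0$, $B=0$, and

- $\|(DF)_E-\epsilon_1A_0\|\le\epsilon_1/N$;
- the cubic Taylor form of $L$ on $E$ has coefficients within $N^{-2}$ of those of $W/N$;
- $|\lambda'-\lambda_0|\le1/N$.

In the first condition the antisymmetric parts agree by the choice of $\epsilon_1$. It therefore confines $S_E$ to a window of volume $\approx\epsilon^3$. A site is *regular* if also

- **(R1)** the derivatives of $U$ up to order four are at most $N$ within unit distance of $x$;
- **(R2)** $\|S'-\lambda'I\|\le2+\delta_0/2$, and $S'$ satisfies (5) with $\lambda=\lambda_0$;
- **(R3)** all eigenvalues of $S'$ have modulus at least $b=\sqrt{d_N}$.

By (R3), a point $x$ carries at most one regular site. The following is proved in the Supporting Information.

**Proposition C.** *For large $N$ there is a periodic orbit within distance $\lesssim\epsilon$ of every regular site. It is a stable limit cycle if $\lambda_0=2+\delta_0$. At most $N^C$ regular sites lie within distance $3d_N$ of a given one.*

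It thus suffices to count regular sites.

**The mean number of sites.** Let $Y(x,E)\in\mathbb R^{3N+4}$ consist of $\nabla U$, $B$, $S_E$, the four cubic coefficients and $\lambda'$. The spectrum of $N\operatorname{Cov}Y$ lies in a fixed compact subset of $(0,\infty)$. For the Hessian entries and the components of $\nabla U$ in $E^\perp$, this follows from their laws above. The remaining six variables form an independent block, whose rescaled covariance is non-degenerate and does not depend on $N$.

The site conditions say that $Y$ lies in an eight-dimensional window $\mathcal W$. Its distance from the mean of $Y$ is bounded uniformly in $m$. Let $I_0(x,E)$ be the integral of the density of $Y$ over $\mathcal W$.

The Jacobian of $(x,E)\mapsto(F,B)$ at a zero is $\mathcal J=|\det DF|\,\Delta$. At a regular site, (5) and (R3) give $|\det S'|\approx e^{N\Phi(\lambda_0)}$, and so $\mathcal J\approx\epsilon^2e^{3N\Phi(\lambda_0)}$. The volume of the shell times the density of $\nabla U$ is $\approx m^{-N}$. The cubic window costs $e^{-O(\sqrt N)}$, because $|x\cdot e_i|\le RN^{-1/4}$. With (7) we find

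$$\mathrm{vol}(\mathcal X)\,I_0\,\mathcal J\approx\mathcal M:=\epsilon^5e^{N\Sigma(\lambda_0)}. \tag{11}$$

Given $Y\in\mathcal W$, the traceless part of $S'$ is that of a GOE matrix. The conditioning reduces the variances of derivatives of $U$ and shifts their means by $O(1)$. Hence (R1) or (R2) fails with probability at most $e^{-c_0N}$, where $c_0>0$ depends only on $\delta_0$.

For (R3), fix a bounded value of the traceless part of $S'$. The excluded values of $\lambda'$ have total length at most $2Nb$, and the density of $\lambda'$ has an $N^C$-Lipschitz logarithm on its window. The conditional probability of exclusion is at most $N^Cb\to0$.

The Kac–Rice formula now gives $\gtrsim\mathcal M$ regular sites on average. Letting $\delta_0\to0$ completes the proof of Theorem 1.

**Typical realisations.** We use a second moment, as in [5, 6], after conditioning on the low-degree part of $U$. Write $U=U_<+U_>$ with independent summands, where

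$$\langle U_>(x)U_>(y)\rangle=\frac1{4N}\int e^{-\kappa|x|^2-\kappa|y|^2}\sum_{p\ge9}\frac{(2\kappa\,x\cdot y)^p}{p!}\,\gamma_V(d\kappa).$$

Let $Y_<$ and $Y_>$ be their contributions to $Y$. In this subsection, constants $C$ do not depend on $m$ or $s$, except in factors $N^C$.

A unit linear combination of the entries of $Y$ is a sum of boundedly many directional derivatives of order at most three, or averages of these, with bounded coefficients. Let $q$ be the cosine of the angle between two points $x,x'$ of the shell. Differentiating the kernels gives

$$N\|\operatorname{Cov}Y_<\|\le C\int(1+\kappa)^3(1+\kappa R^2)^{11}e^{-2\kappa R^2}\gamma_V(d\kappa),$$

$$N\|\operatorname{Cov}(Y_>,Y_>')\|\le C|q|^3\int(1+\kappa)^3(1+\kappa R^2)^{6}e^{-2\kappa R^2(1-|q|)}\gamma_V(d\kappa).$$

Fix $q_0<1$ and a small $\delta_1>0$. By dominated convergence, for small enough $m$ the first bound is at most $\delta_1^2/8$, and the second is at most $\delta_1|q|^3$ when $|q|\le q_0$.

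Keep only those admissible pairs at which $|Y_<|\le\delta_1$ and $\|\nabla^2U_<\|\le N$. Their fraction still tends to one. Let $I(x,E)$ be the analogue of $I_0$ conditional on $U_<$ as well as $w$. Comparing Gaussian densities gives $|\ln(I/I_0)|\le C\delta_1N$. Define

$$Z=\frac1{\mathrm{vol}(\mathcal X)}\sum_{\text{retained regular sites}}\frac1{\mathcal J\,I}.$$

By (11), each term is $\lesssim e^{C\delta_1N}/\mathcal M$. We claim that $Z\to1$ in mean square.

Without the requirement of regularity, the Kac–Rice formula would give mean $1-o(1)$. Failure of (R1) or (R2) removes at most $e^{(C\delta_1-c_0)N}$ from the mean. Failure of (R3) removes $o(1)$ by the argument above. That argument applies because $U_>$ is also non-degenerate at points of the shell: interpolate using polynomials divisible by $(x\cdot y)^9$. Thus $\langle Z\rangle\to1$ if $C\delta_1<c_0$.

We split $\langle Z^2\rangle$ into three parts.

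*Pairs with $|q|\le q_0$.* On the windows, the conditional joint density of $Y$ and $Y'$ is at most $e^{C\delta_1N|q|^3}$ times the product of the marginals. Drop regularity and apply the two-point Kac–Rice formula. This part is then at most the average of $e^{C\delta_1N|q|^3}$ against the density proportional to $(1-q^2)^{(N-3)/2}$. It is at most $1+o(1)$ if $C\delta_1<1/4$.

*Pairs at distance at most $3d_N$, including the diagonal.* By Proposition C, these contribute $\lesssim e^{C\delta_1N}/\mathcal M$.

*All other pairs.* Now $x'$ lies within distance $\theta R$ of $\pm x$, where $\theta=2\sqrt{1-q_0}$, and we may assume $\theta R\ge1$. We count these as pairs of equilibria, conditioning only on $w$.

Put $r=|x-x'|$. The components of the two gradients transverse to $x-x'$ form independent pairs with correlation in $[0,1-c\min(1,r^2)]$. The longitudinal pair is covered by non-degeneracy. So the density of $(F(x),F(x'))$ is $\lesssim(CN)^N\min(1,r)^{-N}$. At regular sites each determinant is $\lesssim5^N\epsilon^2$.

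By the Cauchy–Binet formula, the frame of a site has a $2\times2$ coordinate minor $O$ with $|\det O|\ge1/N$. The corresponding block of $S^{-1}$ differs from $OS_E^{-1}O^T$ by at most $1/b$. Its inverse therefore has norm $\lesssim\epsilon$. This inverse is a Schur complement, namely the same block of $S$ minus a function of the other entries. Thus three entries of each Hessian are confined to a volume $\lesssim\epsilon^3$. By two-point non-degeneracy and a union bound over the minors, this has conditional probability $\lesssim\epsilon^6$.

Integrating over $x$ and $x'$, the mean number of such pairs is $\lesssim\epsilon^{10}(C\theta R^2)^N$. Since $\mathcal M\ge\epsilon^5(R/C)^N$, they contribute at most $(C\theta)^N$ to $\langle Z^2\rangle$, with a larger $C$.

It remains to choose the constants in order:

1. Take $\delta_0$ so that $\Sigma(2+\delta_0)\ge\Sigma_{st}-\delta/2$ for all $m<1$.
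2. Take $q_0$ so that $C\theta<1$.
3. Take $\delta_1$ small, with $C\delta_1<\min(c_0,\delta/2,1/4)$.
4. Take $m_0$ small enough for the covariance bounds and for $\theta R\ge1$.

Under the hypothesis of Theorem 2, $e^{-C\delta_1N}\mathcal M$ is exponentially large, so $\langle Z^2\rangle\le1+o(1)$. With probability tending to one, $Z\ge1/2$ and there are $\gtrsim e^{-C\delta_1N}\mathcal M$ regular sites. This proves Theorem 2.

## Supporting Information

### Almost critical points and valleys

Lemma 1 is a form of Yomdin's quantitative Sard theorem [15], with constants that are subexponential in $N$. We use two facts about the zero set of a polynomial of degree $d\ge2$ on $\mathbb R^n$, $n\ge2$:

- It has at most $d(2d-1)^{n-1}$ connected components [16].
- If it is a regular level set contained in a ball of radius $r$, each component has geodesic diameter at most $C\sqrt n\,d(4d-5)^{n-2}r$, with $C$ absolute [17].

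Below, $P$ is tame, $\ell$ is exponentially small, and $\ell^{k+1}\lesssim\vartheta\lesssim\ell$.

**Lemma 1.** *The set $\{|y|\le\ell,\ |\nabla P|\le\vartheta\}$ is covered by at most $M=e^{O(N^{4/5})}$ connected sets. On each of them $|y|\lesssim\ell$, $|\nabla P|\lesssim\vartheta$, and the oscillation of $P$ is $\lesssim\vartheta\ell$. The bound $M$ does not depend on $\ell$ or $\vartheta$.*

*Proof.* Call the points of this set slow. If there are any, then $|\nabla P(0)|\lesssim\ell$. Write $y=(u,z)$, where $u$ ranges over the span of the $O(N^{4/5})$ exceptional eigenvectors of the Hessian, taking at least one.

The contraction principle solves $\nabla_zP=0$ as $z=\varphi(u)$ for $|u|\le2\ell$. We have $|\varphi|\lesssim\ell$, and the derivatives of $\varphi$ of any fixed order are $\lesssim1$. Slow points satisfy $|z-\varphi(u)|\lesssim\vartheta$.

Let $T$ be the Taylor polynomial of degree $k+1$ of $P(u,\varphi(u))$. On the graph, $\nabla P$ differs from $(\nabla T,0)$ by $\lesssim\ell^{k+1}\lesssim\vartheta$. Hence slow points have $|\nabla T(u)|\le\vartheta'$ for some $\vartheta'\approx\vartheta$. Add a real variable $h$ and consider a regular level set

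$$|\nabla T(u)|^2/\vartheta'^2+(|u|^2+h^2)/\ell^2=c,\qquad2<c<3 .$$

It has at most $M$ components, each of geodesic diameter $\lesssim\ell$. Its projection contains the $u$-coordinate of every slow point. Lift the projected components to the graph of $\varphi$, and attach the slow points by segments in the $z$-direction. Integrating $\nabla P$ along paths gives the oscillation bound. ∎

**Lemma 2.** *Suppose a piece of trajectory stays in $|y|\le\ell$, where $|F+\nabla P|\le\vartheta/2$.*

*(a) Between any two times, $P$ increases by $\lesssim\vartheta\ell$.*

*(b) If the net decrease of $P$ over the piece is $\lesssim\vartheta\ell$, then so is its oscillation. If moreover the projection of the piece on $e_1$ has length $\gtrsim\ell$, then $P$ has an $(\ell,\vartheta)$-valley along $e_1$, and the piece contains a point with $|F|\lesssim\vartheta$.*

*Proof.* Where $|\nabla P|>\vartheta$, the function $P$ decreases by at least $|\nabla P|/3$ per unit length. Every level crossed upwards is therefore a value of $P$ at a slow point. By Lemma 1 these values have measure $\lesssim\vartheta\ell$. This proves (a) and the first claim of (b).

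Let $\Theta$ be the oscillation and $l$ the length of the projection. Apply Lemma 1 with $\vartheta_1=\max(\vartheta,6(M+1)\Theta/l)\approx\vartheta$. The $M$ connected sets project to intervals, which leave at most $M+1$ gaps in the projection of the piece. Each gap has length at most $3\Theta/\vartheta_1\le l/(2M+2)$. So one of the intervals has length at least $l/(2M)$, which is a valley. The same estimate shows that the piece meets $\{|\nabla P|\le\vartheta_1\}$. ∎

*Proof of Proposition A.* Write $P=P_0+\sum_{j\in J}c_jy_1^j$. The interval of a valley contains $|J|+1$ non-zero points $\xi_0,\dots,\xi_{|J|}$ of equal sign from a fixed grid $h\mathbb Z$ with $h\approx\ell$. There are $\lesssim1$ choices of these points.

By eigenvalue interlacing, the restriction of $P$ to $y_1=\xi_i$ is tame. It differs from the restriction of $P_0$ by a constant. By Lemma 1, the value of $P_0$ at the valley point in this hyperplane lies in one of $M$ intervals of length $\lesssim\vartheta\ell$. These intervals do not depend on $(c_j)$.

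The vector with entries $\sum_jc_j(\xi_i^j-\xi_0^j)$, $1\le i\le|J|$, therefore lies in a fixed set of volume $\lesssim(\vartheta\ell)^{|J|}$. The determinant of this linear map is a generalised Vandermonde determinant. It is a non-zero integer multiple of $\prod_jh^j$, and the bound follows. ∎

### Motion on a limit set

From now until the proof of Proposition C, assume the hypotheses of Proposition B. The next lemma rests on the near-monotonicity of a Rayleigh quotient, a device familiar from parabolic equations.

**Lemma 3.** *Let $\Omega$ be a compact invariant set and $\phi=\max_\Omega|F|$. Then $|S(x)F(x)|\lesssim(\sqrt\phi+\epsilon)|F(x)|$ on $\Omega$.*

*Proof.* Along a non-constant trajectory in $\Omega$, the velocity $X=F(x(t))$ obeys $\dot X=DF\,X$. Choose $\kappa\lesssim\sqrt\phi+\epsilon$ with $\|DF+S\|\le\kappa$ and $\|\dot S\|\le\kappa^2|X|/\phi$. Put $u=X/|X|$, $\Lambda=-u\cdot Su$ and $n=|Su+\Lambda u|$. Differentiation gives

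$$\Big|\frac d{dt}\ln|X|-\Lambda\Big|\le\kappa,\qquad\dot\Lambda\ge2n^2-2\kappa n-\kappa^2 .$$

Let $K=8N\kappa$, and suppose that $\Lambda(0)>3K$. Choose $\Lambda_0\in[2K,3K]$ with $-\Lambda_0$ at distance at least $3\kappa$ from the spectrum of $S(0)$. While $\Lambda\ge\Lambda_0$, the speed grows at exponential rate at least $K$. During this time $\int|X|\,dt\le\phi/K$, so $\|S(t)-S(0)\|\le\kappa$. At a first time with $\Lambda=\Lambda_0$ we would have $n\ge2\kappa$ and $\dot\Lambda>0$, which is impossible. The speed therefore grows for ever, a contradiction. Using time reversal as well, we get $|\Lambda|\le3K$ on $\Omega$.

For $|t|\le1/K$ it follows that $|X(t)|\le e^4|X(0)|$ and $|\dot X+S(0)X|\le2\kappa|X|$. Take the component $X_j$ along an eigenvector of $S(0)$, and integrate to $t=0$ from the endpoint from which it contracts. This gives

$$|\lambda_jX_j(0)|\le e^4\big(|\lambda_j|e^{-|\lambda_j|/K}+2\kappa\big)|X(0)|\le2e^4K|X(0)| .$$

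Summing the squares over $j$ proves the lemma. ∎

Now let $\Omega$ be a limit set with $0<\operatorname{diam}\Omega\le\epsilon^{1/k}$. Let $r$ be the least number $2^i\epsilon$, $i\ge0$, that is at least $\operatorname{diam}\Omega$. Put $\sigma=(\epsilon r^2)^{1/3}$, so that $\epsilon\le\sigma\le r$.

For any base point within distance $\lesssim r$ of $\Omega$, we have $|F+\nabla P|\lesssim\epsilon r$ near $\Omega$. Lemma 2(a), applied to the tail of the trajectory, gives $\limsup P-\liminf P\lesssim\sigma^3$.

By Lemma 3, a trajectory in $\Omega$ starting at speed $\phi$ keeps speed at least $\phi/2$ for a time $\gtrsim1/(\sqrt\phi+\epsilon)$. So either $\phi\lesssim\epsilon r\le\sigma^2$, or the resulting decrease of $P$ forces $\phi^2\lesssim\sigma^3(\sqrt\phi+\epsilon)$. In both cases, on $\Omega$,

$$\operatorname{osc}P\lesssim\sigma^3,\qquad|F|,\ |\nabla P|\lesssim\sigma^2,\qquad|S(x)F(x)|\lesssim\sigma|F(x)|. \tag{12}$$

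**Lemma 4.** *Suppose that a hyperplane with normal $e_1$ contains no equilibrium and has points of $\Omega$ strictly on both sides. Then it contains points $x,x'\in\Omega$ such that $|S(x)u|\lesssim\sigma+|x-x'|$ for some unit vector $u\perp e_1$.*

*Proof.* The trajectory crosses the hyperplane infinitely often in both directions. Taking limits gives $x,x'\in\Omega$ in the hyperplane with $F_1(x)\ge0\ge F_1(x')$. Put $n=F(x)/|F(x)|$, $n'=-F(x')/|F(x')|$, $d=x-x'$ and $\chi=\sigma+|d|$. By (12), both $|S(x)n|$ and $|S(x)n'|$ are $\lesssim\chi$.

If $n_1=0$ or $n_1'=0$, take $u=n$ or $u=n'$. Otherwise $d\ne0$. If $n\cdot n'\le0$, take $u$ parallel to $n_1'n-n_1n'$, a vector of length at least $\max(n_1,n_1')$.

If $n\cdot n'>0$, then $G=F(x)-F(x')$ is at least as long as each of its two terms, so $|S(x)G|\lesssim\chi|G|$. Taylor's formula gives $|G+S(x)d|\lesssim\chi|d|$. By the symmetry of $S(x)$,

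$$|G|^2\le|S(x)G|\,|d|+|G|\,|G+S(x)d|\lesssim\chi|G||d| .$$

Hence $|S(x)d|\lesssim\chi|d|$, and $u=d/|d|$ works. ∎

### Proof of Proposition B

*Base points.* Suppose $|F(x_*)|\le\ell^2/N^4$ and $\epsilon\le\ell/N^2$. Let $\bar S$ be obtained from $S(x_*)$ by replacing each $\lambda_j$ with $\max(|\lambda_j|,\ell)$. Set

$$\mathcal B=\{x_*+y:\ |\bar Sy|\le(1-1/N)\rho\}.$$

On $\mathcal B$ we have $|y|\le\ell/N^2$, so Taylor's formula gives $|F|\le\rho$. The eigenvalues of $S$ move by at most $\ell/N$, so $D$ changes by a bounded factor. As $\mathcal B$ has volume $(1-1/N)^N\mathrm{vol}_N(\rho)/D(x_*)$, this proves (9).

*Case (i).* Take a tail of the trajectory that stays within $d_N/4$ of $\Omega$. Cut it into successive pieces, each ending when it first reaches distance $\ell/2$ from its starting point. There are infinitely many pieces and $L$ is bounded, so on one of them $L$ decreases by at most $\epsilon\ell$. Its projection on some coordinate axis has length at least $\ell/(2\sqrt N)$.

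Lemma 2(b), with $\vartheta\approx\epsilon$ and the starting point as base point, provides $x_*$ on this piece with $|F(x_*)|\lesssim\epsilon$. The same lemma, at each $x_0\in\mathcal B$ and with radius $2\ell$, provides the valley.

*The plane.* In the other cases choose any $x_*\in\Omega$. Take $\ell\approx r$ large enough that $\ell\ge N^2r$ and, by (12), $|F|\le\ell^2/N^4$ on $\Omega$. Fix $x_0\in\mathcal B$.

Lemma 4 applies for a dense set of normals $e_1$. Hence every hyperplane through the origin contains a unit vector with $|Su|\lesssim\ell$, and $S$ has two eigenvalues of modulus $\lesssim\ell$. This proves (ii).

In case (iii), $\operatorname{diam}\Omega\approx\ell$, and Taylor's formula gives $|S(x-x_0)|\lesssim\ell^2$ on $\Omega$. The projection of $\Omega$ on some eigenvector of $S$ has length $\gtrsim\ell$, so the corresponding eigenvalue has modulus $\lesssim\ell$. Let $E$ be spanned by this eigenvector and a second one with eigenvalue of modulus $\lesssim\ell$. For at least half of the frames of $E$, the projection of $\Omega$ on $e_1$ has length $\gtrsim\ell$. Lemma 2(b), applied to a late piece of the trajectory with $\vartheta\approx\epsilon\ell$, gives the valley.

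*The cross-sections.* Put $\varsigma=\ell/\nu$. Then $\varsigma\le\eta\le2$ and $\sigma^2\le\eta\ell^2$. Write a point in the convex hull of $\Omega$ as $x_0+\ell\xi e_1+\ell\zeta e_2+z$, with $z\perp E$ and $|\xi|,|\zeta|\le1$. Since $E$ is invariant, at every such point

$$|z|\lesssim\varsigma\ell,\quad|\nabla P|\lesssim\ell^2,\quad|\partial_2P-\ell^2g|\lesssim\varsigma\ell^2,\quad|\partial_2^2L-\ell\,\partial_\zeta g|\lesssim\varsigma\ell. \tag{13}$$

We claim that for all but finitely many $\xi$ in an interval of length $\gtrsim1$, there is $|\bar\zeta|\le1$ with

$$|g(\xi,\bar\zeta)|\lesssim\eta,\qquad|\partial_\zeta g(\xi,\bar\zeta)|\lesssim\sqrt\eta. \tag{14}$$

Take $x,x',u$ from Lemma 4, and let $(\zeta,z)$ and $(\zeta',z')$ be the remaining coordinates of $x$ and $x'$. By (12) and (13), $|g|\lesssim\eta$ at both points.

Suppose first that $|\zeta-\zeta'|\le\sqrt\eta$. Then $|S(x)u|\lesssim\ell\sqrt\eta$. In particular $|Su|\lesssim\ell$, so $u$ is within $\lesssim\varsigma$ of $\pm e_2$. Since $|S(x)e_2|\lesssim\ell$, we get $|e_2\cdot S(x)e_2|\lesssim\ell\sqrt\eta$. Now (13) gives (14) with $\bar\zeta=\zeta$.

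Suppose next that $|\zeta-\zeta'|>\sqrt\eta$, and let $\bar\zeta$ be the midpoint. As $g$ is quadratic, its derivative there equals the difference quotient, which is $\lesssim\sqrt\eta$. We also have $|x-x'|\approx\ell|\zeta-\zeta'|$ and

$$|S(x-x')|\lesssim\sigma^2+\ell|x-x'|\lesssim\ell|x-x'| .$$

Consequently $|z-z'|\lesssim\varsigma\ell|\zeta-\zeta'|$. Integrate $\nabla P$ along the segment from $x'$ to $x$. By (12) and (13), the average of $g$ between $\zeta'$ and $\zeta$ has modulus

$$\lesssim\varsigma+\frac{\sigma^3}{\ell^3|\zeta-\zeta'|}\lesssim\eta .$$

Simpson's rule is exact for $g$, so $|g(\xi,\bar\zeta)|\lesssim\eta$. This proves (14).

At $\bar\zeta$ we have the identities

$$g_1=\partial_\zeta g-2g_2\bar\zeta,\qquad g_0=g-g_1\bar\zeta-g_2\bar\zeta^2,\qquad g_1^2-4g_2g_0=(\partial_\zeta g)^2-4g_2g .$$

They give the bounds (10) pointwise on a subinterval of $[-1,1]$ of length $\gtrsim1$. The polynomials in $\xi$ have degree at most two, so the bounds hold for their coefficients.

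*Stability.* In cases (ii) and (iii), $\|DF+S\|\lesssim\ell$ along $\Omega$, with the constant matrix $S=S(x_0)$. Suppose $S$ had an eigenvalue below $-1/N$. Apply the barrier argument of Lemma 3, with $\dot S=0$ and $\kappa\lesssim\ell$, to the linearised solution starting at its eigenvector. That solution grows exponentially, which is impossible along a stable limit cycle. So $\min_j\lambda_j\ge-1/N$, and $\mathcal G$ gives $\lambda'=\lambda+o(1)\ge2-o(1)$. ∎

### Proof of Proposition C

We use the centre manifold theorem in its Lyapunov–Perron form [18]. Consider $y'=G_1(y,z)$, $z'=-Hz+G_2(y,z)$, where $H$ is symmetric and $G_1,G_2$ are smooth with global $C^1$ norms at most $K$. If $K\|H^{-1}\|$ is below an absolute constant, there is an invariant graph $z=\varphi(y)$ with $\|\varphi\|_{C^1}\le CK\|H^{-1}\|$. The constants do not depend on the dimension, since the contraction uses only the norms of $e^{\mp Ht}$ on the positive and negative spectral subspaces.

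At a regular site, use coordinates $x+N\epsilon_1(y,z)$, with $y\in E$ and $z\perp E$, and the time $\epsilon_1t$. The equations become

$$y'=Q(y)+r_1(y,z),\qquad z'=-\epsilon_1^{-1}S'z+r_2(y,z).$$

On any fixed ball, $r_1$ and $r_2$ have $C^1$ norm at most $N^C$, while $r_1(\cdot,0)$ is $O(1/N)$ in $C^1$. Their second derivatives are also at most $N^C$.

Cut off $Q+r_1$ and $r_2$ outside a large fixed ball. By (R3), the theorem gives an invariant graph with $C^1$ norm at most $N^C\epsilon_1/b$, which is exponentially small. The field induced on it is $Q+O(1/N)$ in $C^1$, so the limit cycle of $Q$ persists. Transverse to the graph, the linearised flow has generator $-\epsilon_1^{-1}S'+O(N^C)$. This contracts if $S'>0$, which (R2) guarantees when $\lambda_0=2+\delta_0$.

Finally, in the original units, let $x+y+z\ne x$ be an equilibrium within distance $3d_N$ of $x$. The $E^\perp$ component of $F=0$ gives $b|z|\le N^Cd_N(|y|+|z|)$, so $|z|\le N^{-10}|y|$. The $e_1$ component, together with $\partial_1W\ge|y|^2$, gives $|y|\le N^C\epsilon$. The $E$ component, together with $\det A_0\ne0$, gives $|y|\ge N^{-C}\epsilon$.

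Thus the regular sites in this neighbourhood lie within $N^C\epsilon$ of $x$ and are $N^{-C}\epsilon$-separated. Subtracting the $E^\perp$ equations at two of them shows that their difference is almost parallel to $E$. Their projections are therefore $N^{-C}\epsilon$-separated points of a planar disc of radius $N^C\epsilon$, and there are at most polynomially many. ∎
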